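\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{df}{Definition}
\newtheorem{exm}{Example}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Guaranteed-performance Consensualization with Switching Topologies: A Short Proof and the Role of Weight Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xi, Wang, Liu and Wang gave a Riccati criterion for adaptive guaranteed-performance consensus of linear multiagent systems over switching connected undirected topologies. This paper treats the criterion by integrating one inequality for one quadratic form, with no Laplacian diagonalization, weight-dependent Lyapunov function or invariance principle. With the original gains, the cost inequality always holds, and consensus with a finite cost follows when the adaptive weights have finite total growth. The original proof also uses this property, and it is necessary for a finite cost. The stated assumption of bounded weights is not enough: a four-agent system with bounded, periodically reset weights fails to reach consensus. Finite total growth is then proved, without assuming boundedness, when there are finitely many resets, when the topologies share a spanning tree, or when the translation factor is at most twice the least algebraic connectivity. Under arbitrary resets, consensus and the cost bound hold after the control gain is multiplied by a number depending only on the translation factor and the number of agents. The results extend to globally Lipschitz agents under the corresponding Riccati inequality.
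\end{abstract}

\section{Introduction}\label{section1}

\IEEEPARstart{C}{onsensus} asks a group of agents to agree on a common motion through local interactions. In guaranteed-performance consensus, a quadratic index of the disagreement must be bounded as well. Designs with fixed gains usually need global information, such as the smallest nonzero eigenvalue of the Laplacian matrix \cite{LDCH}.

Adaptive edge weights remove this need. They were used for synchronization by DeLellis {\it et al}. \cite{DBG} and by Shafi and Arcak \cite{SA}. Li {\it et al}. applied them to linear and Lipschitz agents \cite{LRLF} and to linear agents on switching graphs \cite{LLRX}. The usual proof, as in \cite{SA,LLRX}, adds squared weight errors to a quadratic form of the states, chooses a target weight from the algebraic connectivity, and ends with LaSalle's principle or Barbalat's lemma.

Xi, Wang, Liu and Wang \cite{XWLW} combined adaptive weights with a performance index and switching topologies, resetting a weight whenever its edge is added. Their main result, \cite[Theorem 1]{XWLW}, draws three conclusions from a Riccati inequality: (a) gains that achieve guaranteed-performance consensus exist; (b) for the gains $K_u=B^TR$ and $K_w=RBB^TR$, the index is at most an explicit cost $J^*$; (c) these particular gains achieve consensus. The proof diagonalizes each Laplacian matrix, splits the dynamics, differentiates a three-term Lyapunov function, and evaluates the limits of its weight terms. The fixed-topology results in \cite{XYLZ,MJCX} follow the same route. Two questions arise: (i) How much of this construction is needed? (ii) What is the effect of the resets?

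The present paper proves (a) and (b) with no assumption on the growth of the weights. It proves (c), with $J^*<\infty$, when the weights have finite total growth. This property is not listed among the hypotheses of \cite{XWLW}, but it is used there in equation (20), and the index is infinite whenever it fails. If the weights are only assumed bounded and are reset infinitely often, then (c) is false, as Example~\ref{example1} shows. That literal reading is the only part of the theorem not proved here.

Compared with the proofs in \cite{XWLW,XYLZ,MJCX}, the argument is simpler in three respects. Firstly, only the sign of the coupling term is used, so eigenvalues and topology-dependent coordinates disappear. Secondly, the function being differentiated contains no weights, so it is continuous at switches and resets. Thirdly, a single integrated inequality gives both the cost and the convergence. The ingredients are classical. Deviations from the average and the pairing of terms along edges appear in \cite{SA,LLRX}, and inequality (\ref{key}) below is essentially the state part of the Lyapunov computation in \cite{SA}. Reading a bounded gain as a square-integrable output, and integrating with respect to the gain, are ideas from high-gain adaptive stabilization \cite{WB,IR}.

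Section II states the problem. Section III contains the short proof, followed by conditions under which finite total growth is automatic. Section IV treats Lipschitz nonlinear agents. Section V gives two exactly solvable examples, and Section VI concludes.

\emph{Notations:} $I$ is an identity matrix, $\mathbf 1_N$ is the vector of $N$ ones, and $L_N=I-\frac1N\mathbf 1_N\mathbf 1_N^T$. The Kronecker product is $\otimes$, the Euclidean norm is $\|\cdot\|$, and $r_+=\max\{r,0\}$. Inequalities between symmetric matrices refer to definiteness. Derivatives are taken between switching times.

\section{Problem description}\label{section2}

\subsection{Modeling interaction topology}

There are $N\ge2$ agents. At time $t$ they interact over a connected undirected graph on $\{1,\dots,N\}$, whose edges form a set $E(t)$ of unordered pairs. The neighbor set of agent $i$ is $N_i(t)$. The graph is constant on each interval $[t_m,t_{m+1})$, where $t_0=0$ and $t_{m+1}-t_m\ge T_{\rm d}>0$.

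\subsection{Describing guaranteed-performance consensualization}

Following \cite{XWLW}, consider the agents
\begin{equation}\label{sys}
\dot x_i=Ax_i+Bu_i\qquad(i=1,\dots,N),
\end{equation}
with $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d\times p}$, under the protocol and index
\begin{equation}\label{prot}
\left\{
\begin{aligned}
u_i&=K_u\sum_{k\in N_i(t)}w_{ik}(x_k-x_i),\\
\dot w_{ik}&=(x_k-x_i)^TK_w(x_k-x_i),\qquad w_{ik}(0)=1,\\
J_x&=\frac1N\sum_{i=1}^N\sum_{k=1}^N\int_0^\infty(x_k-x_i)^TQ(x_k-x_i)\dd t,
\end{aligned}
\right.
\end{equation}
where $Q=Q^T>0$. Every pair $i\ne k$ has a weight $w_{ik}=w_{ki}$, called virtual while the pair is not an edge. In \cite{XWLW}, a weight is reset to $1$ each time its pair becomes an edge. Here it may be either reset or retained at each such time, which includes that rule. All gains below have $K_w\ge0$, so $\dot w_{ik}\ge0$ and $w_{ik}\ge1$.

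\begin{df}[\cite{XWLW}]\label{definition1}
System (\ref{sys}) is adaptively guaranteed-performance consensualizable by protocol (\ref{prot}) if some gains $K_u$, $K_w$ ensure, from every initial state, that $x_i(t)-x_k(t)\to0$ for all $i,k$ (consensus) and that $J_x$ is at most a finite cost $J^*$.
\end{df}

The following property of a trajectory decides whether the original gains give a finite cost.

\begin{asm}[Finite total growth]\label{assumption1}
$\int_0^\infty\dot w_{ik}\dd t<\infty$ for all $i\ne k$.
\end{asm}

\begin{rmk}\label{remark1}
In \cite{XWLW}, each weight, virtual or not, is assumed to have an upper bound $\gamma_{ik}$. Equation (20) of that paper uses this assumption in the form
\[
\sum_{i\ne k}\int_0^\infty\dot w_{ik}\dd t=\sum_{i\ne k}(\gamma_{ik}-1),
\]
which implies Assumption~\ref{assumption1}. In general, $\int_0^t\dot w_{ik}$ equals $w_{ik}(t)-1$ plus the amount removed by resets up to time $t$. Assumption~\ref{assumption1} therefore says that the weights are bounded and that resets remove a finite total amount. With finitely many resets, it is exactly the boundedness assumption of \cite{XWLW}.
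\end{rmk}

\section{Adaptive guaranteed-performance consensualization criteria}\label{section3}

Let $x=[x_1^T,\dots,x_N^T]^T$, $\bar x=\frac1N\sum_ix_i$ and $e_i=x_i-\bar x$. For a symmetric matrix $M$, put $V_M=\sum_ie_i^TMe_i$. If $M>0$, every other form $V_{M'}$ is at most a constant multiple of $V_M$. Expanding and using $\sum_ie_i=0$ gives
\[
V_M=x^T(L_N\otimes M)x=\frac1N\sum_{i<k}(x_i-x_k)^TM(x_i-x_k).
\]
In particular,
\begin{equation}\label{ident}
J_x=2\int_0^\infty V_Q\dd t,\qquad V_{K_w}=\frac1N\sum_{i<k}\dot w_{ik}.
\end{equation}
The next theorem has the Riccati inequality, the gains and the cost of \cite[Theorem 1]{XWLW}.

\begin{thm}\label{theorem1}
Let the translation factor $\gamma>0$ be arbitrary, and let $R=R^T>0$ satisfy
\begin{equation}\label{ric}
RA+A^TR-\gamma RBB^TR+2Q\le0.
\end{equation}
Take $K_u=B^TR$ and $K_w=RBB^TR$. Then every trajectory of (\ref{sys}) and (\ref{prot}) satisfies $J_x\le J^*=J^*_{x(0)}+J^*_{x(t)}$, where
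\[
J^*_{x(0)}=x^T(0)(L_N\otimes R)x(0),\qquad
J^*_{x(t)}=\gamma\int_0^\infty x^T(L_N\otimes RBB^TR)x\dd t.
\]
If Assumption~\ref{assumption1} holds, then $J^*<\infty$ and consensus is achieved. If it fails, then $J_x=\infty$.
\end{thm}

\begin{IEEEproof}
The weights are symmetric, so $\sum_iu_i=0$. Hence $\dot{\bar x}=A\bar x$ and $\dot e_i=Ae_i+Bu_i$. Since $RBK_u=K_w$, an edge $\{i,k\}$ contributes
\[
w_{ik}\left(e_i^TK_w(e_k-e_i)+e_k^TK_w(e_i-e_k)\right)=-w_{ik}\dot w_{ik}
\]
to $\sum_ie_i^TRBu_i$. Therefore (\ref{ric}) gives
\begin{equation}\label{key}
\dot V_R+2V_Q\le\gamma V_{K_w}-2\sum_{\{i,k\}\in E(t)}w_{ik}\dot w_{ik}\le\gamma V_{K_w}.
\end{equation}
In particular $V_R$ grows at most exponentially, so the states and weights exist for all $t\ge0$. As $V_R$ is continuous at switching times, integration yields
\begin{equation}\label{int}
V_R(t)+2\int_s^tV_Q\le V_R(s)+\gamma\int_s^\infty V_{K_w}\qquad(0\le s\le t).
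\end{equation}
For $s=0$ the right side is $J^*$. Letting $t\to\infty$ proves $J_x\le J^*$.

By (\ref{ident}), Assumption~\ref{assumption1} says exactly that $V_{K_w}$ is integrable, that is, $J^*<\infty$. If it fails, then $V_Q$ is not integrable either, so $J_x=\infty$. If it holds, then $J_x<\infty$, so $V_Q$ and hence $V_R$ are integrable. The right side of (\ref{int}) can then be made arbitrarily small by a suitable large $s$, and it bounds $V_R(t)$ for all $t\ge s$. Thus $V_R(t)\to0$, which is consensus.
\end{IEEEproof}

\begin{rmk}\label{remark2}
Relations (\ref{ident}), (\ref{key}) and (\ref{int}) replace equations (3)--(21) of \cite{XWLW}. Connectivity was not used, because the assumption on the weights, here as in \cite{XWLW}, covers the virtual ones too. The dwell time only ensures that switching times do not accumulate.
\end{rmk}

The rest of this section dispenses with any assumption on the growth of the weights, by keeping the term discarded in (\ref{key}). Let $F$ be a set of pairs such that $E(t)\cap F$ connects all agents at every time; the set of all pairs is one choice. Let $\lambda>0$ satisfy
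\begin{equation}\label{poin}
\frac{\lambda}{N}\sum_{i<k}\|y_i-y_k\|^2\le\sum_{\{i,k\}\in E(t)\cap F}\|y_i-y_k\|^2
\end{equation}
for all $t$ and all $y_1,\dots,y_N\in\mathbb R^p$. The best $\lambda$ is the least algebraic connectivity of these graphs. The value $\lambda=2/(N-1)^2$ always works: by the Cauchy--Schwarz inequality along a path, each of the $N(N-1)/2$ squared distances is at most $N-1$ times the right side.

\begin{thm}\label{theorem2}
Take $\gamma$, $R$ and the gains as in Theorem~\ref{theorem1}, and $F$, $\lambda$ as in (\ref{poin}). Let $\alpha=\gamma/(2\lambda)$, and let $n_{ik}\le\infty$ be the number of resets of $w_{ik}$. Then, with the convention $0\cdot\infty=0$, every trajectory satisfies
\begin{equation}\label{apriori}
J_x\le J^*_{x(0)}+(\alpha-1)_+^2\sum_{\{i,k\}\in F}(1+n_{ik}).
\end{equation}
Consequently Assumption~\ref{assumption1} holds, and consensus is achieved with $J_x\le J^*<\infty$, in each of the following cases:
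\begin{itemize}
\item[(i)] there are finitely many resets, for instance because weights are always retained;
\item[(ii)] all topologies contain a common spanning tree;
\item[(iii)] $\gamma\le2\lambda$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Inequality (\ref{poin}) with $y_i=B^TRx_i$ reads $\lambda V_{K_w}\le\sum_{E(t)\cap F}\dot w_{ik}$. Hence (\ref{key}) gives
\[
\dot V_R+2V_Q\le\sum_{E(t)\cap F}2(\alpha-w_{ik})\dot w_{ik}\le\sum_F2(\alpha-w_{ik})_+\dot w_{ik}.
\]
The resets of $w_{ik}$ divide $[0,\infty)$ into $1+n_{ik}$ intervals. On each of them $w_{ik}$ is continuous, nondecreasing and starts at $1$, so the integral of its term is at most $\int_1^\infty2(\alpha-v)_+\dd v=(\alpha-1)_+^2$. This proves (\ref{apriori}).

The bound is finite in cases (i) and (iii). In case (ii), take $F$ to be the common tree, whose edges are never newly added and so never reset. In each case $J_x<\infty$, and Theorem~\ref{theorem1} gives the remaining claims.
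\end{IEEEproof}

The existence claim of \cite[Theorem 1]{XWLW} holds under arbitrary resets. It follows from (\ref{key}) by the standard device of a sufficiently large coupling gain \cite{LDCH}, which here requires an upper bound on $N$.

\begin{col}\label{corollary1}
If (\ref{ric}) holds for some $\gamma>0$ and $R=R^T>0$, then system (\ref{sys}) is adaptively guaranteed-performance consensualizable by protocol (\ref{prot}), whatever the resets. One may take $K_u=cB^TR$ and $K_w=RBB^TR$ with any $c\ge\gamma(N-1)^2/4$, and then $J_x\le J^*_{x(0)}\le J^*<\infty$.
\end{col}

\begin{IEEEproof}
With these gains, the edge sum in (\ref{key}) is multiplied by $c$. By (\ref{poin}) with $\lambda=2/(N-1)^2$, and since $w_{ik}\ge1$, one has $\gamma V_{K_w}\le2c\sum_{E(t)}w_{ik}\dot w_{ik}$. Thus $\dot V_R+2V_Q\le0$. It follows that $J_x\le V_R(0)$ and that $V_R$ decays exponentially, which gives consensus and $J^*<\infty$.
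\end{IEEEproof}

\begin{rmk}\label{remark3}
In cases (i) and (ii) of Theorem~\ref{theorem2}, $\lambda$ enters only the analysis, so the gains depend on neither the topologies nor $N$. Unlike $J^*$, the bound (\ref{apriori}) contains no integral along the trajectory.
\end{rmk}

\section{Extensions to Lipschitz nonlinear cases}\label{section4}

Now let the agents be
\begin{equation}\label{nonlin}
\dot x_i=Ax_i+f(x_i)+Bu_i\qquad(i=1,\dots,N),
\end{equation}
where $\|f(y)-f(z)\|\le\mu\|y-z\|$ for all $y,z\in\mathbb R^d$. The Riccati inequality below is that of \cite[Theorem 2]{XWLW}.

\begin{thm}\label{theorem3}
Let $\gamma>0$ and $P=P^T>0$ satisfy
\begin{equation}\label{ric2}
PA+A^TP-P(\gamma BB^T-I)P+2Q+\mu^2I\le0.
\end{equation}
Then Theorems~\ref{theorem1} and \ref{theorem2} and Corollary~\ref{corollary1} hold for system (\ref{nonlin}), with $P$ in place of $R$ and (\ref{ric2}) in place of (\ref{ric}).
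\end{thm}

\begin{IEEEproof}
The derivative $\dot e_i$ has the extra term $f(x_i)-\bar f$, where $\bar f=\frac1N\sum_kf(x_k)$. Since $\sum_ie_i=0$, one may replace $\bar f$ by $f(\bar x)$ in $\dot V_P$, as in \cite{SA}. The extra term of $\dot V_P$ is thus
\[
2\sum_ie_i^TP\left(f(x_i)-f(\bar x)\right)\le\sum_i2\mu\|Pe_i\|\|e_i\|\le\sum_ie_i^T(P^2+\mu^2I)e_i.
\]
By (\ref{ric2}), inequality (\ref{key}) holds for $V_P$, with the factor $c$ in the setting of Corollary~\ref{corollary1}. The right side of $\dot{\bar x}=A\bar x+\frac1N\sum_kf(\bar x+e_k)$ grows at most linearly, so solutions again exist for all time. The remaining steps are unchanged.
\end{IEEEproof}

\section{Examples}\label{section5}

Both examples are solved in closed form. The first shows that bounded weights cannot replace Assumption~\ref{assumption1} in Theorem~\ref{theorem1}.

\begin{exm}[Reset weights]\label{example1}
Let $N=4$ and $d=p=1$. Given $\gamma>4$, choose $a$ with $2<a<\gamma/2$ and set
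\[
A=a,\qquad B=R=1,\qquad Q=\gamma/2-a.
\]
Then (\ref{ric}) holds and $K_u=K_w=1$. Let the topology alternate between the two complementary paths
\[
E_1=\{\{1,2\},\{1,3\},\{2,4\}\},\qquad E_2=\{\{3,4\},\{1,4\},\{2,3\}\},
\]
and reset every newly added edge, as in \cite{XWLW}.

In either path, each agent has exactly one edge joining the groups $\{1,2\}$ and $\{3,4\}$. There is therefore a solution with $x_1=x_2=\delta/2$ and $x_3=x_4=-\delta/2$, in which the two active edges between the groups have a common weight $w$ and
\[
\dot\delta=(a-2w)\delta,\qquad\dot w=\delta^2.
\]
Start from $\delta(0)=\delta_0>0$. Then $\delta$ stays positive, and until the first switch
\begin{equation}\label{first}
\dot w=\delta^2=\delta_0^2+2(w-1)(a-1-w),
\end{equation}
because the last two expressions agree at $t=0$ and both have derivative $2(a-2w)\dot w$. This is the familiar first integral of the scalar high-gain loop. Hence $w$ reaches $a-1$ at time
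\[
\tau=\int_1^{a-1}\frac{\mathrm dv}{\delta_0^2+2(v-1)(a-1-v)},
\]
with $\delta\ge\delta_0$ on $[0,\tau]$ and $\delta(\tau)=\delta_0$. Switch at the times $t_m=m\tau$. Each switch restores $(\delta,w)=(\delta_0,1)$, so $\delta\ge\delta_0$ forever. Consensus fails and $J_x=\infty$.

Nevertheless, under this switching signal the weights are bounded from every initial state. To see this, let $V=\sum_ie_i^2$ and $S_m=\int_{t_m}^{t_{m+1}}V\dd t$. The computation of (\ref{key}) gives
\[
\dot V=2aV-2\sum_{E(t)}w_{ik}\dot w_{ik}\le2aV.
\]
By (\ref{poin}), the increments of the three active weights over $[t_m,t_{m+1})$ add up to at least $\lambda S_m$. Each integral $\int2w_{ik}\dot w_{ik}$ is at least the square of the corresponding increment, so
\[
V(t_{m+1})\le V(t_m)+2aS_m-\lambda^2S_m^2/3.
\]
Thus either $V(t_{m+1})\le V(t_m)$ or $S_m<6a/\lambda^2$. In the latter case, $\dot V\le2aV$ gives $V(t_{m+1})\le e^{2a\tau}S_m/\tau<6ae^{2a\tau}/(\lambda^2\tau)$. Hence the sequence $V(t_m)$ is bounded, and so are $V$ and all $\dot w_{ik}$. Every weight is reset at every second switch, so all weights are bounded.

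All stated hypotheses of \cite[Theorem 1]{XWLW} therefore hold, while its gains do not give consensus. The proof there does not account for the upward jumps, at resets, of the terms $\gamma_{ik}-w_{ik}$ in its Lyapunov function.
\end{exm}

\begin{rmk}\label{remark4}
As $\delta_0$ ranges over $(0,\infty)$, so does $\tau$, and hence no dwell time prevents the failure. Moreover, putting both $\{1,2\}$ and $\{3,4\}$ in both topologies leaves the periodic solution unchanged and turns the paths into four-cycles, for which the best $\lambda$ is $2$. Since every $\gamma>4$ was allowed, the constant $2$ in case (iii) of Theorem~\ref{theorem2} cannot be increased.
\end{rmk}

\begin{exm}[Retained weights]\label{example2}
In Example~\ref{example1}, take $a=4$, $\gamma=10$, $Q=1$ and $\delta_0^2=2$, but retain the weights at each switch. All four weights between the groups then coincide, and (\ref{first}) gives $\dot w=\delta^2=4-2(w-2)^2$ for all time. Thus $w\to2+\sqrt2$, $\delta\to0$ and $\int_0^\infty\delta^2\dd t=1+\sqrt2$. In agreement with Theorems~\ref{theorem1} and \ref{theorem2}, consensus is achieved with
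\[
J_x=2+2\sqrt2\le J^*=12+10\sqrt2.
\]
\end{exm}

\section{Conclusions}\label{section6}

The cost inequality of \cite{XWLW} follows from one integration of (\ref{key}). The same integration gives consensus when the weights have finite total growth, which is exactly when the original gains give a finite index. This property is automatic under finitely many resets, a common spanning tree, or $\gamma\le2\lambda$. Outside these cases, repeated resets can prevent consensus even though the weights stay bounded, and a control gain scaled according to $\gamma$ and $N$ restores it. The proofs rely on the symmetry of the weights and do not cover directed topologies.

\end{document}
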